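# Beyond Complete Data: Consistency and Inconsistency of Greedy Trees with Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based learners usually handle a missing covariate by letting each split choose the side to which missing values go. To our knowledge, it has remained open whether the resulting greedy tree converges to the Bayes predictor, even for a linear model with correlated Gaussian covariates and entries missing completely at random (MCAR). We answer this question for Gaussian covariates in three regimes. The tree is consistent under every MCAR mechanism, and under every missing at random (MAR) mechanism given by finitely many threshold rules. This holds for all linear models and almost all polynomial models. For independently missing entries, we prove a risk bound that allows nearly exponentially many covariates. Finally, we construct a linear model with four covariates and a MAR mechanism for which the tree is inconsistent. The main step shows that no reweighting by finitely many boxes can hide the effect of a Gaussian covariate. It rests on Liouville's argument that $e^{-t^2}$ has no elementary antiderivative.

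## 1 Introduction

Decision trees are a standard choice for tabular data, partly because they accept incomplete records. The usual device is *missing incorporated in attributes* (MIA; Twala et al., 2008). A split compares one covariate with a threshold and sends all records lacking that covariate to whichever side gives the smaller training error. Versions of this rule are used in XGBoost (Chen and Guestrin, 2016), LightGBM and scikit-learn. Josse et al. (2019) recommend it, and their simulations with Gaussian covariates and MCAR entries suggest that it is Bayes consistent.

However, the theory of greedy trees does not explain this observation. Greedy trees are consistent for additive regression functions (Scornet et al., 2015; Klusowski and Tian, 2024), and can be inconsistent otherwise (Devroye et al., 1996, Chapter 20). Missing values destroy additivity. Even in a linear model, the optimal coefficient of a covariate depends on which correlated covariates are observed, and it may change sign from one pattern to another. A cell of the tree pools many patterns, so these effects could cancel. This leads to the question we study: *under which missingness mechanisms does a greedy MIA tree reach the Bayes risk?*

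Existing consistency results for imputation assume a universally consistent learner (Josse et al., 2019; Le Morvan et al., 2021), which excludes greedy trees. Results for non-additive models assume that every cell admits a sufficiently good split (Chi et al., 2022), which is the property in doubt. Appendix A discusses related work.

**Our contribution.** We determine whether a cell can have no useful split while the Bayes predictor still varies on it.

(1) **Consistency under MCAR and rule-based MAR.** The tree is consistent for every Gaussian linear model and almost every Gaussian polynomial model. The distribution of the missingness patterns is unrestricted. The result extends to mean imputation and to subsampled random forests.

(2) **A dimension-free bound.** For independent masks and summable regression coefficients, the tree is consistent whenever $\log d=o(n/\log n)$.

(3) **Inconsistency under general MAR.** There is a Gaussian linear model in which at least a quarter of the records are complete, yet the excess risk stays above a constant at every depth up to $n^{1/20}$.

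## 2 Background

Let $X\sim N(0,\Sigma)$ in $\mathbb R^d$ with $\Sigma\succ0$, and let $Y=F(X)+\sigma\xi$. Here $F$ is a polynomial of degree at most $r\ge1$, and $\sigma\ge0$. The mask $M\in\{0,1\}^d$ has $M_j=1$ when $X_j$ is missing, and the noise $\xi\sim N(0,1)$ is independent of $(X,M)$. We observe $n$ independent copies of $(\tilde X,Y)$, where $\tilde X\in(\mathbb R\cup\{\mathrm{NA}\})^d$ is the masked vector.

Write $\pi_m(x)=\mathbb P(M=m\mid X=x)$ and $\mathrm{obs}(m)=\{j:m_j=0\}$. The mechanism is MAR if each $\pi_m$ depends only on $x_{\mathrm{obs}(m)}$, and MCAR if each $\pi_m$ is constant (Rubin, 1976). All mechanisms in this paper are MAR.

For $S\subseteq[d]$, the function $f_S(x)=\mathbb E[Y\mid X_S=x_S]$ is a polynomial. Under MAR, the Bayes predictor $f^\star=\mathbb E[Y\mid\tilde X]$ equals $f_{\mathrm{obs}(M)}(X)$. The excess risk of a fitted predictor is $\mathcal E(\hat f)=\|\hat f-f^\star\|_2^2$, with the norm taken over a fresh point.

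A *cell* is a product $A=\prod_jA_j$, where $A_j$ is $I_j$ or $I_j\cup\{\mathrm{NA}\}$ and $I_j$ is an interval, possibly empty. We identify $A$ with the event $\{\tilde X\in A\}$. An *MIA split* chooses $j$ and $t\in[-\infty,\infty]$, separates $x_j\le t$ from $x_j>t$, and assigns $x_j=\mathrm{NA}$ to one side. Infinite thresholds give the split on $M_j$.

Put $h(A)=\mathbb E[Y1_A]/\sqrt{\mathbb P(A)}$, with $0/0=0$. The *gain* of splitting $A$ into $A'$ and $A''$ is

$$\Delta=h(A')^2+h(A'')^2-h(A)^2=\mathbb P(A)\,\frac{\mathrm{Cov}(Y,1_{A'}\mid A)^2}{\mathrm{Var}(1_{A'}\mid A)}.\tag{1}$$

Its empirical version $\Delta_n$ is the CART criterion (Breiman et al., 1984).

At each level, the *greedy MIA tree* splits every cell by maximizing $\Delta_n$ over the splits that leave a sample point in each child. Ties are broken arbitrarily, and a cell with no such split is kept. Let $\mathcal P_k$ be the partition after $k$ levels. The predictor $\hat f_K$ returns the sample mean of $Y$ on each cell of $\mathcal P_K$.

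## 3 Methodology

For a finite partition $\mathcal P$ into cells, define

$$\mathrm{bias}(\mathcal P)=\sum_{A\in\mathcal P}\mathbb P(A)\,\mathrm{Var}(f^\star\mid A),\qquad \Gamma(\mathcal P)=\sum_{A\in\mathcal P}\mathbb P(A)\,c(A)^2,$$

where

$$c(A)=\sup_{j,t}\big|\mathrm{Cov}\big(Y,1\{M_j=0,X_j\le t\}\mid A\big)\big|.$$

The bias measures the signal left in the cells, and $\Gamma$ measures the part that a single split can detect. Greedy splitting makes $\Gamma$ small under any mechanism.

**Proposition 3.1.** *Let $\tau=C\sqrt{\min(d,K)(\log n)^r\log(nd)/n}$, where $C$ is a large enough constant depending only on $r$ and an upper bound on $\|Y\|_2$. If $\tau\le1$, then with probability at least $1-2/n$:*

1. *every chosen split has gain within $\tau$ of the supremum for its cell, where keeping a cell counts as gain zero;*
2. *$\mathcal E(\hat f_K)\le\mathrm{bias}(\mathcal P_K)+2^K\tau^2$;*
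3. *$\min_{i<k}\Gamma(\mathcal P_i)\le(\mathbb EY^2+2^k\tau)/k$ for every $1\le k\le K$.*

The proof is in Appendix B.1. The remaining issue is whether a small $\Gamma$ forces a small bias, and this depends on the mechanism.

### 3.1 Mechanism: MCAR, or MAR given by finitely many rules

**Assumption 3.2.** There is a finite set $\Theta\subset\mathbb R$ such that every $\pi_m$ is constant on each open box cut out by the hyperplanes $\{x_j=\theta\}$, $j\in[d]$, $\theta\in\Theta$.

Taking $\Theta=\emptyset$ gives all MCAR mechanisms, with arbitrary dependence among the entries of $M$. The assumption also covers protocols such as ordering a test when an observed measurement exceeds a threshold. No positivity condition is imposed.

**Assumption 3.3.** One of the following holds.

(a) $F$ is affine.

(b) $\mathrm{Cov}(X_i,X_j\mid X_D)\ne0$ for all $D$ and all distinct $i,j\notin D$, and for all $D\subseteq S\subseteq[d]$,

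$$f_{D\cup\{j\}}=f_D\ \text{ for all }j\in S\setminus D\quad\Longrightarrow\quad f_S=f_D.\tag{2}$$

Condition (2) excludes pure interactions. It is automatic in case (a), because $(X,Y)$ is then jointly Gaussian. Case (b) holds for Lebesgue-almost every pair $(\Sigma,F)$. Indeed, almost every $\Sigma$ has nonzero partial covariances, and each equation $f_{D\cup\{j\}}=f_D$ confines $F$ to a proper linear subspace.

**Theorem 3.4.** *Fix a model and a MAR mechanism satisfying Assumptions 3.2 and 3.3. If $K_n\to\infty$ and $2^{K_n}(\log n)^{r+1}/n\to0$, then $\mathbb E\,\mathcal E(\hat f_{K_n})\to0$.*

**Proof sketch.** Take $F$ linear. Inside a cell, $X$ is a Gaussian vector reweighted by finitely many boxes. If $X_j$ offers no gain, analytic continuation gives an identity $\gamma\,t\,g(t)=k(t)$. Here $\gamma$ is the marginal slope of $Y$ on $X_j$, and $g>0$ and $k$ are combinations of iterated Gaussian integrals. These integrals are linearly independent over the rational functions, so $\gamma=0$. A compactness argument extends this conclusion to shrinking cells. The full proof is in Appendices B.2–B.4.

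**Remark 3.5 (Variants).** Theorem 3.4 also holds for CART after imputing each covariate by a constant, such as its sample mean. It also holds when, at each level, each cell is offered only a fresh uniformly random set of coordinates of a fixed positive size. By Jensen's inequality, it therefore covers forests grown on subsamples drawn without replacement, with $n$ read as the subsample size. See Appendix B.4.

### 3.2 Mechanism: independently missing entries, with $d$ growing

Let $\theta_{jk}$ be the largest absolute coefficient of $X_k$ in $\mathbb E[X_j\mid X_U]$ over all $U\subseteq[d]$.

**Assumption 3.6.** $F(x)=\beta^\top x$, and the entries of $M$ are independent of each other and of $X$. There are constants $B\ge1$ and $\lambda\in(0,1)$ such that $\|\beta\|_1\le B$, $\sigma\le B$ and, for all $j$,

$$\Sigma_{jj}=1,\qquad \mathrm{Var}(X_j\mid X_{-j})\ge\lambda,\qquad \mathbb P(M_j=0)\ge\lambda,\qquad \sum_k\theta_{jk}\le B.$$

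For example, $\Sigma_{jk}=\rho^{|j-k|}$ satisfies the conditions on the covariates uniformly in $d$ for every $|\rho|<1$. There the Markov property gives $\theta_{jk}\le|\rho|^{|j-k|}$.

**Theorem 3.7.** *Under Assumption 3.6, there are $c,C,K_0>0$, depending only on $B$ and $\lambda$, with the following property. If $K\ge K_0$ and $4^KK\log n\log(nd)\le n$, then with probability at least $1-2/n$,*

$$\mathcal E(\hat f_K)\le C\exp\big(-c\sqrt{\log K}\big).$$

*In particular, a suitable depth gives consistency in probability whenever $\log d=o(n/\log n)$.*

**Proof sketch.** When $A_j=I_j\cup\{\mathrm{NA}\}$, splits reveal the effect of $X_j$ only on $I_j$. If $I_j$ is long, we extrapolate this effect analytically to the missing values. If $I_j$ is short, observed values rarely fall in it. The proof is in Appendix B.5.

### 3.3 Mechanism: general MAR

Assumption 3.2 cannot be dropped, even for linear models.

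**Theorem 3.8.** *For every $\sigma\ge0$, there are a Gaussian linear model with $d=4$ and a MAR mechanism with $\mathbb P(M=0\mid X)\ge1/4$ such that, for all large $n$, with probability at least $1-2/n$,*

$$\mathcal E(\hat f_K)\ge1/50\qquad\text{for every }K\le n^{1/20}.$$

*The same bound holds for every pruning of these trees.*

**Proof sketch.** The first split separates the records in which $X_4$ is missing. Among them, the effect of $X_1$ has opposite signs according to whether $X_2$ is observed, and the two effects cancel. A third covariate supplies a long sequence of small gains, which use up the depth. The proof is in Appendix B.6.

## 4 Conclusion and future work

For Gaussian linear models, greedy MIA trees are Bayes consistent under every MCAR mechanism and every rule-based MAR mechanism, but not under every MAR mechanism. MAR leaves the Bayes predictor unchanged, yet it can change the distribution inside a cell enough to defeat greedy splitting.

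**Limitations.** The proofs use Gaussian covariates.  Theorem 3.4 gives no rate, and the rate in Theorem 3.7 is slow. The counterexample uses nearly collinear covariates and an oscillating mechanism, and it does not cover trees of unlimited depth. We do not treat boosting or logistic MAR mechanisms.

# Appendix

## A Related Work

**Prediction with missing values.** Le Morvan et al. (2020) describe the pattern-dependent Bayes predictor of the Gaussian linear model. Josse et al. (2019), Le Morvan et al. (2021) and Bertsimas et al. (2021) study imputation followed by a universally consistent learner. For trees, Josse et al. analyze a single split and examine consistency by simulation (their Section 6.3). The closest theorem is that of Gómez-Méndez and Joly (2020). It concerns a forest with a different rule for assigning incomplete records, in an additive model with independent uniform covariates and MCAR entries. Theorem 3.4 treats MIA itself, with correlated covariates and a non-additive Bayes predictor.

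**Consistency of greedy trees.** Scornet et al. (2015) use a continuity argument over cells. Klusowski and Tian (2024) accumulate gains over levels to handle additive models in high dimension. We use both ideas. Chi et al. (2022) and Mazumder and Wang (2023) work under a sufficient impurity decrease condition, which we do not assume and which the example of Theorem 3.8 violates. Distracting a greedy tree with alternating stripes is an idea from Devroye et al. (1996). Our construction produces the stripes and the hidden interaction from a linear model through a MAR mechanism.

**Analytic tools.** Lemma B.2 adapts the Liouville-type argument for linear independence of iterated integrals (see Deneufchâtel et al., 2011). Appendix B.5 uses classical polynomial extrapolation (see Demanet and Townsend, 2019). We prove the versions that we need.

## B Proofs

### B.1 Proof of Proposition 3.1

Let $v=\min(d,K)$. Consider the events $A$, $A\cap\{Y>s\}$ and $A\cap\{Y\le s\}$, where the cell $A$ constrains at most $v$ coordinates. Their shatter coefficient on $2n$ points is $\mathsf S\le(Cdn^2)^{v+1}$.

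The relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) state that each of $\sup(\mathbb P-\mathbb P_n)/\sqrt{\mathbb P}$ and $\sup(\mathbb P_n-\mathbb P)/\sqrt{\mathbb P_n}$ is at most $2\sqrt{\log(4\mathsf S/\delta)/n}$ with probability at least $1-\delta$. Hence, with probability at least $1-1/n$, all these events $E$ satisfy

$$\big|\sqrt{\mathbb P_n(E)}-\sqrt{\mathbb P(E)}\big|\le\eta:=C\sqrt{v\log(nd)/n}.\tag{3}$$

By Gaussian hypercontractivity, $\|Y\|_p\le(p-1)^{r/2}\|Y\|_2$ for $p\geq2$. So $\mathbb P(|Y|>L)\le n^{-2}$ for $L=C(\log n)^{r/2}$. Let $Y^L$ be $Y$ clipped to $[-L,L]$. Then $\|Y-Y^L\|_2\le\|Y\|_4/\sqrt n\le L\eta$. We work on the event that (3) holds and all sampled responses lie in $[-L,L]$.

Let $\mu_A$ and $\mu_A^L$ be the conditional means of $Y$ and $Y^L$ on $A$. Let $\hat\mu_A$ be the sample mean, or zero if $A$ contains no sample point. We claim that

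$$\sqrt{\mathbb P(A)}\,|\hat\mu_A-\mu_A|\le10L\eta.\tag{4}$$

Replacing $\mu_A$ by $\mu_A^L$ costs at most $L\eta$. If $\sqrt{\mathbb P(A)}\le\eta$, the claim follows from $|\hat\mu_A-\mu_A^L|\le2L$. Otherwise, (3) gives $|\mathbb P_n(E)-\mathbb P(E)|\le3\eta\sqrt{\mathbb P(A)}$ for the events $E\subseteq A$. Integrating over $s\in[-L,L]$ bounds $|(\mathbb E_n-\mathbb E)[Y^L1_A]|$ by $6L\eta\sqrt{\mathbb P(A)}$. The claim then follows from

$$\mathbb P(A)(\hat\mu_A-\mu_A^L)=\hat\mu_A(\mathbb P-\mathbb P_n)(A)+(\mathbb E_n-\mathbb E)[Y^L1_A].$$

Summing the square of (4) over the leaves proves item 2. By (3) and (4), the empirical version of $h$ is uniformly within $11L\eta$ of $h$. Since $|h|\le\|Y\|_2$, we get $|\Delta_n-\Delta|\le\tau/2$. Splits that leave a child without sample points have $\Delta_n=0$, so excluding them does not change the empirical maximum. This proves item 1.

Finally, $\mathrm{bias}(\mathcal P)=\mathbb E(f^\star)^2-\sum_Ah(A)^2$. By (1) and item 1,

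$$\mathrm{bias}(\mathcal P_i)-\mathrm{bias}(\mathcal P_{i+1})\ge\Gamma(\mathcal P_i)-2^i\tau.\tag{5}$$

Summing over $i<k$ proves item 3. ∎

### B.2 Short intervals attached to NA

Given a partition, let $\mathbf A$ be the cell containing $\tilde X$, and let $\mathbf I_j$ be its intervals. We write $|I|$ for length.

**Lemma B.1.** *If $\mathrm{Var}(X_j\mid X_{-j})\ge\lambda$, then for every partition, every interval $J$ and every $\ell>0$,*

$$\mathbb P\big(M_j=0,\ \mathrm{NA}\in\mathbf A_j,\ X_j\in J,\ |\mathbf I_j\cap J|<\ell\big)\le\frac{\ell}{\sqrt\lambda}\sum_m\sup_x\pi_m(x).$$

*Proof.* Fix $m$ with $m_j=0$. On this event and $\{M=m\}$, replacing coordinate $j$ by NA does not change the cell. The cell of the modified point is a function of $X_{-j}$. So $X_j$ lies in an interval of length less than $\ell$ that is determined by $X_{-j}$. The conditional density of $X_j$ is at most $\lambda^{-1/2}$. Multiply by $\sup\pi_m$ and sum over $m$. ∎

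### B.3 Boxes cannot hide a Gaussian covariate

A *letter* is a real polynomial $q(t)=at^2+bt$. A *word* is a nonempty finite sequence of letters whose $t^2$-coefficients strictly decrease. Define entire functions recursively by

$$J_{(q)}=e^q,\qquad J_{(q,v)}(t)=e^{q(t)}\int_0^te^{-q(s)}J_v(s)\,ds.$$

Thus $J_{(q,v)}'=q'J_{(q,v)}+J_v$. Multiplying $J_v$ by $e^q$ adds $q$ to every letter of $v$.

**Lemma B.2.** *The functions $J_v$ are linearly independent over the rational functions $\mathbb R(t)$.*

*Proof.* Suppose not. Take a finite set of words that supports a nontrivial relation and is closed under deleting the first letter of a word of length at least two. Order it totally, with shorter words first. Among the nontrivial relations $\sum_vr_vJ_v=0$ on this set, choose one whose largest word $w$ is as small as possible. Normalize $r_w=1$, and let $q_v$ denote the first letter of $v$.

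Apply $d/dt-q_w'$. The coefficient of $J_v$ becomes

$$r_v'+(q_v-q_w)'r_v+\sum_qr_{(q,v)}.\tag{6}$$

This vanishes for $v\ge w$. By minimality, it vanishes for all $v$.

If $v$ has the same length as $w$, the sum in (6) is zero, so $r_v$ is a constant multiple of $e^{q_w-q_v}$. Since $r_v$ is rational, it vanishes unless $q_v=q_w$. If $w$ has one letter, the relation therefore reads $e^{q_w}=0$, which is false.

Otherwise write $w=(q_w,v)$. For this $v$, equation (6) becomes

$$r_v'+(q_v-q_w)'r_v=-1,$$

where $(q_v-q_w)'$ has degree exactly one. A complex pole of $r_v$ would give $r_v'$ a pole of higher order, so $r_v$ is a polynomial. The left side is then zero or has positive degree, a contradiction. ∎

**Lemma B.3.** *Let $Z$ be a nondegenerate Gaussian vector and $y$ a polynomial. Suppose that $y$ is affine, or that $\mathrm{Cov}(Z_i,Z_j)\ne0$ for all $i$. Let $w$ be a nonempty finite sum of positive multiples of indicators of boxes with nonempty interior. If*

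$$\mathbb E[y(Z)\,w(Z_{-j})\mid Z_j=t]=0$$

*for almost all $t$ in some open interval, then $\mathbb E[y(Z)\mid Z_j=t]$ is constant in $t$.*

*Proof.* Let $\mathcal V_0$ be the real span of the $J_v$ whose first letter is $0$. Let $\mathcal V_-$ be the span of those whose first letter has a negative $t^2$-coefficient, and put $\mathcal V=\mathcal V_0+\mathcal V_-$. The prefix $\mathbb R[t]$ denotes the span with polynomial coefficients.

*Step 1: Gaussian box probabilities.* Let $\Psi(\mu)=\mathbb P(G+\mu\in\mathcal B)$, for a centered nondegenerate Gaussian vector $G$ and a box $\mathcal B$. We claim that, when evaluated along any line $\mu+tu$:

- (a) $\Psi\in\mathcal V_0$;
- (b) $\partial_i\Psi\in\mathcal V$, and $\partial_i\Psi\in\mathcal V_-$ if $u_i\ne0$;
- (c) $\partial^\alpha\Psi\in\mathbb R[t]\mathcal V$, and $\partial^\alpha\Psi\in\mathbb R[t]\mathcal V_-$ if $\alpha_iu_i\ne0$ for some $i$.

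We use induction on the dimension. In dimension zero, $\Psi=1=J_{(0)}$. In general,

$$\partial_i\Psi(\mu)=\sum_a\pm\varphi_i(a-\mu_i)\,\mathbb P(G_{-i}+\mu_{-i}\in\mathcal B_{-i}\mid G_i=a-\mu_i).\tag{7}$$

Here $\varphi_i$ is the density of $G_i$, and $a$ runs over the finite endpoints of the $i$th side of $\mathcal B$. The conditional probability is a box probability in one dimension less, evaluated at an affine function of $\mu$.

Along the line, the density factor is constant if $u_i=0$. Otherwise it is a multiple of $e^q$, where $q$ has a negative $t^2$-coefficient, and multiplication by it maps $\mathcal V$ into $\mathcal V_-$. This proves (b). Differentiating (7) further proves (c) for $\alpha\ne0$.

Finally, $d\Psi/dt=\sum_iu_i\partial_i\Psi\in\mathcal V_-$. Since $\int_0^tJ_v=J_{(0,v)}$ for each generator of $\mathcal V_-$, we obtain (a), and with it the case $\alpha=0$ of (c).

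*Step 2: Comparing coefficients.* Given $Z_j=t$, write $Z_{-j}=\mu+tu+G$, and let $\varphi_G$ be the density of $G$. Expand $y$, as a polynomial in $G$, in the Hermite basis $(-1)^{|\alpha|}\partial^\alpha\varphi_G/\varphi_G$. This gives

$$\mathbb E[y(Z)1_{\mathcal B}(Z_{-j})\mid Z_j=t]=\sum_\alpha c_\alpha(t)\,\partial^\alpha\Psi(\mu+tu).$$

The $c_\alpha$ are polynomials that do not depend on $\mathcal B$, and $c_0(t)=\mathbb E[y(Z)\mid Z_j=t]$.

Sum over the boxes of $w$. By analyticity, the hypothesis becomes an identity $c_0g+k\equiv0$. Here $g\in\mathcal V_0$ is strictly positive, and $k$ collects the terms with $\alpha\ne0$.

Choose a word with nonzero coefficient in $g$. If $y$ is affine, the $c_\alpha$ are constant for $|\alpha|=1$ and zero for $|\alpha|>1$, so $k\in\mathcal V$. If all covariances are nonzero, then all $u_i\ne0$, so $k\in\mathbb R[t]\mathcal V_-$. In both cases the chosen word has a constant coefficient in $k$. By Lemma B.2, $c_0$ is constant. ∎

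### B.4 Proof of Theorem 3.4 and Remark 3.5

*Step 1: A penalty for degenerate cells.* Let $\mathcal N\subset\mathbb R^d$ be the union of the following sets:

- the hyperplanes of Assumption 3.2;
- for each $D$ and $j\notin D$ with $f_{D\cup\{j\}}\ne f_D$, the set of $x$ for which $t\mapsto f_{D\cup\{j\}}(x_D,t)$ is constant.

Each is a proper algebraic set, so $\mathcal N$ is closed and null.

Let $\rho$ be the minimum of $1$, $\mathrm{dist}(X,\mathcal N)$, and the lengths $|\mathbf I_j|$ over those $j$ with $M_j=0$ and $\mathrm{NA}\in\mathbf A_j$. By Lemma B.1, there are $\ell_k\downarrow0$ such that $\mathbb P(\rho<\ell_k)\le2^{-k}$ for every partition. Put

$$b=\|X\|^{4r}+\sum_{k\ge1}1\{\rho<\ell_k\}.$$

Then $\mathbb Eb\le C$ for every partition. The quantity $\mathbb E[b\mid A]$ depends only on the cell $A$.

**Lemma B.4.** *If cells $A^k$ of positive probability satisfy $\sup_k\mathbb E[b\mid A^k]<\infty$ and $c(A^k)\to0$, then $\mathrm{Var}(f^\star\mid A^k)\to0$.*

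We prove this in Steps 2 and 3. It suffices to do so along a further subsequence of any given subsequence.

*Step 2: The limiting cell.* Given $A^k$, the law of $(X,M)$ is a finite mixture indexed by a mask $m$ and a grid box $G$ from Assumption 3.2. In each component, $M=m$ and $X$ is Gaussian conditioned on the box

$$G\cap\{x_j\in I_j^k\text{ for all }j\in\mathrm{obs}(m)\}.$$

Pass to a subsequence along which the mixture weights converge, all endpoints converge in $[-\infty,\infty]$, and the set $\{j:\mathrm{NA}\in A_j^k\}$ is fixed. Call a component *surviving* if its limiting weight is positive. The mean of $b$ stays bounded on each surviving component. In particular, none of its sides escapes to infinity.

Let $D$ be the set of $j$ with $\mathrm{NA}\notin A_j^k$ and $|I_j^k|\to0$. For $j\in D$, coordinate $j$ is observed in every component, and $I_j^k$ shrinks to a finite point $x_j$.

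Conversely, suppose that side $j$ of a surviving component shrinks to a point. Then $m_j=0$, because otherwise the side is a fixed grid interval. The limit point is not in $\Theta$, because otherwise $b\to\infty$ uniformly on that component. So the side eventually equals $I_j^k$. The bound on $b$ now excludes $\mathrm{NA}\in A_j^k$, and hence $j\in D$.

All surviving components therefore degenerate in exactly the coordinates $D$. By dominated convergence of their densities, $(X_{D^c},M)$ converges in total variation, while $X_D\to x_D$. The limit law is

$$Q(dx,m)=w_m(x_{D^c})\,\mathbb P(dx\mid X_D=x_D),$$

where each $w_m$ is a finite nonnegative combination of indicators of boxes with nonempty interior. The moment bound in $b$ makes $F(X)^2$ and $(f^\star)^2$ uniformly integrable.

*Step 3: The Bayes predictor is constant in the limit.* Take $j\notin D$ with $Q(M_j=0)>0$, and put $w=\sum_{m:m_j=0}w_m$. Since $c(A^k)\to0$,

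$$\mathbb E\big[(F(X)-\mathbb E_QF)\,w(X_{D^c})\,1\{X_j\le t\}\,\big|\,X_D=x_D\big]=0\quad\text{for all }t.$$

Choose an open interval of values of $x_j$ on which $w$ does not vary with $x_j$ and is not almost everywhere zero. Differentiate in $t$ on this interval, and apply Lemma B.3 to the law of $X_{D^c}$ given $X_D=x_D$. Its hypotheses hold by Assumption 3.3. We find that $t\mapsto f_{D\cup\{j\}}(x_D,t)$ is constant.

If $f_{D\cup\{j\}}\ne f_D$, the entire slice $\{X_D=x_D\}$ would lie in $\mathcal N$. Then $b\to\infty$ uniformly on $A^k$, a contradiction. Hence $f_{D\cup\{j\}}=f_D$.

By (2), $f_{\mathrm{obs}(m)}=f_D$ for every surviving mask $m$. Thus $f^\star$ converges in probability to the constant $f_D(x_D)$. Uniform integrability proves Lemma B.4.

*Step 4: Conclusion.* Fix $\epsilon,H>0$. By Lemma B.4, there is $\delta>0$ such that every cell with $\mathrm{Var}(f^\star\mid A)>\epsilon$ has $\mathbb E[b\mid A]>H$ or $c(A)>\delta$. Markov's inequality and Cauchy–Schwarz give, for every partition,

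$$\mathrm{bias}(\mathcal P)\le\epsilon+\|f^\star\|_4^2\Big(\frac CH+\frac{\Gamma(\mathcal P)}{\delta^2}\Big)^{1/2}.\tag{8}$$

Apply item 3 of Proposition 3.1 with a fixed $k$, and note that refinement cannot increase the bias. Let $n\to\infty$, then $k\to\infty$, and then $H\to\infty$ and $\epsilon\to0$. This shows that $\mathrm{bias}(\mathcal P_{K_n})\to0$ uniformly on the event of that proposition. Also $2^{K_n}\tau^2\to0$.

Off this event, $\mathcal E(\hat f_{K_n})\le2\max_iY_i^2+2\mathbb EY^2$. By Cauchy–Schwarz, this contributes $O((\log n)^r/\sqrt n)$ to the expectation. ∎

*The variants.* Suppose $X_j$ is imputed by $a$, giving $Z_j$. Threshold splits on $Z_j$ are MIA splits, and almost surely

$$1\{M_j=0,X_j\le t\}=1\{Z_j\le t\}-1\{t\ge a\}\big(1\{Z_j\le a\}-1\{Z_j<a\}\big).$$

So the supremum of their absolute covariances with $Y$ is at least $c(A)/3$, whatever the imputed constants. Hence (5) holds with $\Gamma/9$ in place of $\Gamma$.

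With random coordinate sets, the best coordinate is offered with probability at least $1/d$. So (5) holds in conditional expectation with $\Gamma/d$. In both cases, $\min_{i<k}\Gamma(\mathcal P_i)$ has expectation $O(1/k)$ for fixed $k$ and large $n$, and (8) concludes as before. ∎

### B.5 Proof of Theorem 3.7

Constants depend only on $B$ and $\lambda$. We show that, for every partition and every $R\ge1$,

$$\mathrm{bias}(\mathcal P)\le e^{CR^4}\sqrt{\Gamma(\mathcal P)}+Ce^{-R^2/8}.\tag{9}$$

This suffices. The hypothesis gives $\tau\le C2^{-K}$, so Proposition 3.1 yields a level with $\Gamma\le C/K$ and an estimation error of at most $C2^{-K}$. Choose $R$ so that the exponential factor $e^{CR^4}$ in (9) equals $K^{1/4}$.

Let $\beta^U$ be the coefficient vector of $f_U$. Then $|\beta_k^U|\le b_k:=\sum_j|\beta_j|\theta_{jk}$, and $\sum_kb_k\le B^2$.

*Step 1: A better-informed predictor.* Put $\ell=e^{-R^2}$. For each cell, let

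$$U=\{j:\mathrm{NA}\notin A_j\ \text{ or }\ |I_j\cap[-R,R]|\ge\ell\}.$$

Evaluate $U$ at $\mathbf A$, and set $T=\mathrm{obs}(M)\setminus U$ and $g=f_{U\cup T}(X)$. Given $M$, membership in a cell depends only on observed coordinates. Hence $g$ is the conditional mean of $Y$ given $\tilde X$ and $X_U$. By Jensen's inequality,

$$\mathrm{bias}(\mathcal P)\le\mathbb E(g-\mu_{\mathbf A})^2=\mathbb E[(Y-\mu_{\mathbf A})g].$$

For fixed sets $U$ and $T$,

$$f_{U\cup T}-f_U=\sum_{j\in T}\beta_j^{U\cup T}\big(X_j-\mathbb E[X_j\mid X_U]\big).$$

Therefore $|g-f_U|\le2\sum_jb_j1\{j\in T\}\sum_k\theta_{jk}|X_k|$. Lemma B.1 gives $\mathbb P(j\in T)\le\ell/\sqrt\lambda+2e^{-R^2/2}$. By Hölder's inequality, $\|g-f_U\|_2\le Ce^{-R^2/8}$. Consequently,

$$\mathrm{bias}(\mathcal P)\le Ce^{-R^2/8}+\sum_jb_j\sum_{A:\,j\in U}\mathbb P(A)\,|\mathrm{Cov}(Y,X_j\mid A)|.\tag{10}$$

Clipping $X_j$ to $[-R,R]$ changes each inner sum by at most $Ce^{-R^2/4}$. The clipped variable is $R-\int_{-R}^R1\{X_j\le t\}\,dt$. Its conditional covariance with $Y$ is thus bounded in absolute value by

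$$2R\Big(c(A)+\sup_{|t|\le R}|H(t)|\Big),\qquad H(t)=\mathrm{Cov}\big(Y,1\{M_j=1,X_j\le t\}\mid A\big).\tag{11}$$

*Step 2: Properties of $H$.* If $\mathrm{NA}\notin A_j$, then $H=0$. Otherwise, since $j\in U$, there is an interval $J\subseteq I_j\cap[-R,R]$ of length $\ell$. Let $t_0$ be its midpoint. Independence of $M_j$ gives

$$H(t)=\frac{\mathbb P(M_j=1)}{\mathbb P(A)}\,\mathbb E\big[(Y-\mu_A)1\{X_j\le t,\ \tilde X_{-j}\in A_{-j}\}\big].$$

On $I_j$, the corresponding covariance with $M_j=0$ has the same increments, with $\mathbb P(M_j=0)$ replacing $\mathbb P(M_j=1)$. Hence $|H-H(t_0)|\le2c(A)/\lambda$ on $J$.

Given $X_{-j}$, write $X_j\sim N(u,s^2)$ with $\lambda\le s^2\le1$, and let $y=\mathbb E[Y\mid X_{-j}]$. With $\Phi$ and $\varphi$ the standard normal distribution function and density,

$$\mathbb E[(Y-\mu_A)1\{X_j\le t\}\mid X_{-j}]=(y-\mu_A)\,\Phi\Big(\frac{t-u}s\Big)-\beta_js\,\varphi\Big(\frac{t-u}s\Big).$$

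For complex $z$, both $|\Phi(z)|$ and $|\varphi(z)|$ are at most $2e^{(\mathrm{Im}\,z)^2}$. So $H$ is entire, and

$$|H(z)|\le2\kappa_Ae^{(\mathrm{Im}\,z)^2/\lambda},\qquad \kappa_A=B+\mathbb E\big[|Y-\mu_A|\,\big|\,A\big].$$

*Step 3: Extrapolation.* On the disc of radius $16R$ around $t_0$, we have $|H-H(t_0)|\le\Lambda:=4\kappa_Ae^{256R^2/\lambda}$. Let $P$ be the degree-$N$ Taylor polynomial of $H-H(t_0)$ at $t_0$. By Cauchy's estimates, its error at distance $a\le2R$ is at most $\Lambda(a/16R)^N$. In particular,

$$\sup_J|P|\le2c(A)/\lambda+\Lambda(\ell/32R)^N.$$

Chebyshev's extremal inequality says that a degree-$N$ polynomial bounded by $1$ on $[-1,1]$ is bounded by $(2|x|)^N$ at $|x|\ge1$. Hence

$$\sup_{|t|\le R}|H(t)-H(t_0)|\le\frac{2c(A)}\lambda\Big(\frac{8R}\ell\Big)^N+2\Lambda4^{-N}.$$

With $N=\lceil(256/\lambda+1)R^2\rceil$, we obtain

$$\sup_{|t|\le R}|H(t)|\le|H(-R)|+e^{CR^4}c(A)+16\kappa_Ae^{-R^2}.$$

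Now average over cells. The averages of $|H(-R)|$, $c(A)$ and $\kappa_A$ are at most $Ce^{-R^2/4}$, $\sqrt{\Gamma(\mathcal P)}$ and $C$, respectively. Substituting into (11) and (10) proves (9). ∎

### B.6 Proof of Theorem 3.8

*Step 1: The model.* Let $W_1,W_2,X_3,X_4$ be independent standard normal variables. For a constant $\epsilon\in(0,1/4]$ fixed below, put

$$X_1=W_1,\qquad X_2=W_1+\epsilon W_2,\qquad F(X)=\epsilon W_1+W_2.$$

Then $\Sigma\succ0$ and $F$ is linear in $X$. The covariates $X_1$ and $X_3$ are always observed, and $M_2$ is an independent fair coin. Write $V=(X_1,\tilde X_2)$. For any MAR choice of $M_4$, the Bayes predictor is

$$f^\star=\epsilon W_1+(1-M_2)W_2,$$

which is a function of $V$.

Define another law $Q$ for $V$ as follows.

- With probability $(1+\epsilon^2)/2$, $M_2=0$ and $(W_1,W_2)$ is centered Gaussian with variances $1/2$ and correlation $\varrho=-2\epsilon/(1+\epsilon^2)$.
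- With probability $(1-\epsilon^2)/2$, $M_2=1$ and $W_1\sim N(0,1/2)$.

Given $M_2=0$, the covariance of $f^\star$ and $X_2$ under $Q$ is $\tfrac12[\varrho(1+\epsilon^2)+2\epsilon]=0$. Also $(1+\epsilon^2)(\epsilon+\varrho)+(1-\epsilon^2)\epsilon=0$. Therefore

$$\mathbb E_Q[f^\star\mid\tilde X_2]=\mathbb E_Q[f^\star\mid X_1]=0.\tag{12}$$

Given $M_2=0$, the variance of $f^\star$ under $Q$ is $(1-\epsilon^2)^2/(2+2\epsilon^2)$. It follows that

$$\tfrac15\le\mathbb E_Q(f^\star)^2\le1,\qquad \kappa:=\tfrac12\mathbb E_Q|f^\star|\in\big[\tfrac18,\tfrac12\big].$$

The covariance matrices defining $Q$ are dominated by the identity, so $dQ/d\mathbb P_V\le2(1+\epsilon^2)^2/(1-\epsilon^2)\le3$.

Let $U=\Phi(X_3)$, which is uniform on $(0,1)$. For $k\ge N:=1000$, put

$$u_k=\frac1N-\frac1k,\qquad m_k=u_{k+1}-u_k=\frac1{k(k+1)}.$$

Let $s=(-1)^k$ on $[u_k,u_{k+1})$, and $s=0$ on $[1/N,1]$. Since the widths decrease and the signs alternate,

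$$\Big|\int_a^bs\Big|\le m_k\quad\text{whenever }u_k\le a\le b\le1.\tag{13}$$

Complete the mechanism by

$$\mathbb P(M_4=1\mid X,M_2)=\frac19\,\frac{dQ}{d\mathbb P_V}(V)\Big(1+\tfrac12s(U)\,\mathrm{sign}f^\star\Big)\le\frac12.$$

This depends only on observed values, so the mechanism is MAR, and $\mathbb P(M=0\mid X)\ge1/4$. By the symmetry of $f^\star$ under $Q$,

$$\mathbb P(M_4=1\mid U)=\tfrac19,\qquad \mathbb E[Y\mid U,M_4=1]=\kappa s(U).$$

Fix $\epsilon=(m_N-m_{N+1})/72$. Then $\nu:=\mathbb E[Y1\{M_4=1\}]=\frac\kappa9\int_0^1s$ satisfies $|\nu|\ge\epsilon$.

We work on the event of Proposition 3.1 with $K=\lfloor n^{1/20}\rfloor$. Here $\tau=O(\log n/\sqrt n)$.

*Step 2: The root split.* A root split on $X_1$, $X_2$ or $X_3$ has gain at most $\mathrm{Var}(\mathbb E[Y\mid\tilde X_j])\le4\epsilon^2$.

A split on $X_4$ has one child of the form $\{M_4=0,X_4\in I\}$. Put $q=\mathbb P(X_4\in I)$. Since $X_4$ is independent of $(Y,M_4)$, the gain is

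$$\frac{81\nu^2q}{8(9-8q)}\le\frac{81\nu^2}8\,q,$$

with equality at $q=1$. For large $n$, the tree therefore splits on $X_4$ with $1-q\le C\tau$. The other child consists of $\{M_4=1\}$ and an extra event of probability at most $C\tau$.

This extra event has little effect on later gains. Hölder's inequality gives $|h(A)|\le\|Y\|_4\mathbb P(A)^{1/4}$ for every event $A$. So, for disjoint events $A$ and $E$,

$$|h(A\cup E)-h(A)|\le|h(E)|+|h(A)|\frac{\mathbb P(E)}{\mathbb P(A)+\mathbb P(E)}\le2\|Y\|_4\mathbb P(E)^{1/4}.\tag{14}$$

*Step 3: Gains in the ideal cells.* Let $C_a=\{M_4=1,U>a\}$ with $a\in[u_k,u_{k+1})$. Put $\gamma_k=\kappa^2m_k/1152$. Since $m_k\le10^{-6}$, we have $m_k^2\le\gamma_k/2$.

A split of $C_a$ on $X_4$ has zero gain. A child of a split on $X_1$ or $X_2$ has the form $A'=C_a\cap\{V\in E\}$, and $\mathbb E_Q[f^\star1_E]=0$ by (12). By (13) and Cauchy–Schwarz,

$$|\mathbb E[Y1_{A'}]|=\frac1{18}\Big|\int_a^1s\Big|\,\mathbb E_Q[|f^\star|1_E]\le\frac{m_k}{18}\sqrt{Q(E)}.$$

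Also $\mathbb P(A')\ge Q(E)/36$. So $h(A')^2\le m_k^2/9$, and the gain is at most $m_k^2$.

Now split at $U=b>a$. Both $h(C_a)^2$ and $h(C_b)^2$ are at most $m_k^2$, by (13) and because $s$ vanishes beyond $1/N$. The gain is therefore within $m_k^2$ of

$$G(b)=\frac{\kappa^2}{9(b-a)}\Big(\int_a^bs\Big)^2.$$

For one of $b=u_{k+1}$ and $b=u_{k+2}$, we have $|\int_a^bs|\ge m_{k+1}/2\ge m_k/4$ and $b-a\le2m_k$. This gives $G(b)\ge4\gamma_k$. On the other hand, $b-a\ge128m_k$ gives $G(b)\le\gamma_k$.

Thus the best gain is at least $3.5\gamma_k$. Any split with gain above $1.5\gamma_k$ is on $X_3$ and has

$$a<b<a+128m_k\le u_{k+257}.$$

*Step 4: Induction over levels.* After the root split, follow the cell containing $C_{1/N}$. Suppose that it is $C_a$ together with part of the extra event, where $a\in[u_k,u_{k+1})$. This holds initially with $a=0$ and $k=N$.

By item 1 of Proposition 3.1 and (14), the chosen split is within $C\tau^{1/4}$ of optimal for $C_a$. As long as $k\le N+257K$, we have $\gamma_k\ge cn^{-1/10}$, which exceeds $C\tau^{1/4}$ for large $n$. By Step 3, the next cell has the same form, and $k$ increases by at most $257$.

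Hence $C_{1/N}$ remains inside a single cell for all $K$ levels. Every shallower or pruned tree is also constant on it. This event has probability at least $1/10$, and the conditional law of $V$ on it is $Q$. The excess risk is therefore at least $\frac1{10}\mathrm{Var}_Q(f^\star)\ge\frac1{50}$. ∎
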